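# Exact Convergence Conditions for Contrastive Divergence near a Likelihood Ridge of a Restricted Boltzmann Machine with Softmax Units

Claude

*Autonomous unpublished manuscript*

Ma and Wang proved that the likelihood converges under Contrastive Divergence when the learning rates $\gamma_t$ satisfy the Robbins–Monro conditions and the sampling errors $\beta_t$ are $O(\gamma_t)$. We show that neither square summability nor this error tolerance can be relaxed if the learned distribution itself is to converge. We construct a Restricted Boltzmann Machine with ten softmax units, and a finite training set, whose likelihood has a circle of local maximizers along which the distribution changes. Assume that $\sum\gamma_t=\infty$, $\gamma_t\log t\to0$, and $\beta_t\to0$ uniformly. A run started near the circle at a late enough time then stays near it with high probability. On this event, almost surely, the likelihood converges, and the learned distribution converges if and only if $\sum\gamma_t(\gamma_t+\beta_t)<\infty$. At learning rate $1/t$, the threshold for the number of Gibbs steps on this machine has order $\log\log t$. On larger machines, loss of square summability produces limit distributions at total variation distance arbitrarily close to one.

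## 1. Introduction

Restricted Boltzmann Machines (RBMs) are usually trained by Hinton's Contrastive Divergence (CD) [1], whether their units are binary or softmax [2]. CD replaces the model expectation in the likelihood gradient by the output of a short Gibbs chain, so each update contains both noise and bias. Yuille [3] obtained sufficient conditions for convergence by stochastic approximation. Sutskever and Tieleman [4] made CD cycle by adding a specially designed regularizer. Fischer and Igel [5] bounded the bias in terms of the weights. Jiang et al. [6] and Glaser et al. [7] proved statistical guarantees for fully observed exponential families.

Ma and Wang [8] let the chain length grow during training. Write $\gamma_t$ for the learning rate and $\beta_t$ for the $\ell^1$ distance between the law of the Gibbs sample and the model. For RBMs with finite-valued units, their Theorem 5 gives convergence of the likelihood when

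$$\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty,\qquad \beta_t\le c\gamma_t. \tag{1}$$

They describe the learning rate condition as necessary, without proof, and go on to discuss the limit of the parameters. For the value of the likelihood, (1) has considerable slack. Tadić and Doucet [9] show that, for bounded iterates and a mild noise condition, any vanishing bias suffices.

Convergence of the learned model is a finer question. Sufficient conditions for stochastic gradient iterates to converge are given in [10, 11], and diffusion along a manifold of minimizers is described in [12, 13]. These results do not supply an RBM that fails to converge. In a fully observed exponential family, the maximum likelihood distribution is unique. Redundant hidden units create flat directions, but the distribution does not change along them. The closest work we know is that of Harsh et al. [14]. They observed RBM weights diffusing around a ring for translation invariant data, with inhomogeneities of the finite sample trapping the weights at preferred positions.

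In this paper we construct RBMs with exactly flat *ridges*, along which the distribution changes. On one such machine, the bias of the Gibbs chain pushes the weights around a closed ridge in a fixed direction. This gives a necessary and sufficient condition for convergence near that ridge, and a lower bound on the number of Gibbs steps. The construction uses three classical facts. The low moments of a regular polygon are invariant under rotation. A parity perturbation preserves all proper marginals. Associations among variables never observed together need not be identifiable [15].

Section 2 fixes the algorithm and notation. Section 3 analyzes CD near an arbitrary ridge. Section 4 constructs the machines and proves the main results, Theorems 6 and 9. Section 5 concludes.

## 2. The Contrastive Divergence Algorithm

Each unit takes finitely many values and is encoded by an indicator vector; such a unit is called softmax. Let $\Phi(x,h)$ list the visible indicators, the hidden indicators, and all products of a visible and a hidden indicator. The RBM is

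$$p(x,h;w)=\frac{e^{\langle w,\Phi(x,h)\rangle}}{Z(w)}.$$

This is the bilinear energy of [8], with every weight and bias trained. Below, $x_j$ denotes the value of the $j$th visible unit.

Call a function a *potential* if it is a sum of functions of one visible unit and one hidden unit. A positive joint law is an RBM exactly when its logarithm is a potential.

Let $\mathcal W$ be the span of the differences $\Phi(x,h)-\Phi(x',h')$. The component of $w$ orthogonal to $\mathcal W$ has no effect on the model and is never updated, so we take $w\in\mathcal W$. For $d\in\mathcal W$, the potential $L_d=d\cdot\nabla\log p(x,h;w)$ is constant only if $d=0$, and

$$d\cdot\nabla\log p(x;w)=\mathbb E[L_d\mid x]. \tag{2}$$

Let $q$ be the empirical law of a finite training set, with repetitions allowed, and put

$$f(w)=-\sum_xq(x)\log p(x;w).$$

At update $t$, a chain length $k_t\ge1$ is chosen, possibly depending on the past. An example $x^{(0)}\sim q$ is then drawn, and $k_t$ block Gibbs steps produce $x^{(k_t)}$. The update is

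$$w_{t+1}=w_t+\gamma_tU_t,\qquad U_t=\nabla\log p(x^{(0)};w_t)-\nabla\log p(x^{(k_t)};w_t).$$

This is formula (5) of [8]. That paper writes its proofs for one example, and they apply in the same way to examples drawn from $q$.

Let $Q_w$ be the Gibbs kernel on visible states. Define the sampling error and the bias by

$$\beta(w,k)=\max_{x:\,q(x)>0}\sum_{x'}\left|Q_w^k(x,x')-p(x';w)\right|,$$

$$b(w,k)=-\sum_{x,x'}q(x)Q_w^k(x,x')\nabla\log p(x';w).$$

Including the final hidden sample, as in [8], does not change $\beta$. Write $\beta_t=\beta(w_t,k_t)$ and $b_t=b(w_t,k_t)$, and let $\mathbb E_t$ denote conditional expectation just before the example is drawn. The score $\nabla\log p(x;w)$ is bounded and has mean zero under the model. Hence

$$\|U_t\|\le C,\qquad \mathbb E_tU_t=-\nabla f(w_t)+b_t,\qquad \|b_t\|\le C\beta_t. \tag{3}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. We write $\asymp$ for equality up to such constants.

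## 3. Convergence of CD near a Ridge

This section treats CD as a gradient method with errors near a manifold of local minimizers of $f$. The tools are standard martingale arguments.

### 3.1. Ridges and Convergence of the Likelihood

A *ridge* is a compact connected smooth submanifold $\mathcal M\subset\mathcal W$, of positive dimension and without boundary, with two properties:

1. On $\mathcal M$ we have $\nabla f=0$, and $\nabla^2f$ is positive definite on the normal spaces.
2. The map from $w\in\mathcal M$ to the visible law $p(\cdot\,;w)$ is an immersion.

The second property excludes flat directions that only reparametrize one distribution.

Work in a small tubular neighborhood of $\mathcal M$. Let $\Pi$ be the nearest point projection, let $D=f-f|_{\mathcal M}$, and let $\mathcal U_a$ be the part of the neighborhood where $D<a$. Fix a small $a_0>0$. On $\mathcal U_{2a_0}$, for every smooth function $G$ on $\mathcal M$,

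$$D\asymp\|w-\Pi w\|^2\asymp\|\nabla f\|^2,\qquad |\nabla(G\circ\Pi)\cdot\nabla f|\le C_GD. \tag{4}$$

For the last bound, write $\nabla f(w)=\nabla^2f(\Pi w)(w-\Pi w)+O(D)$. The first term is normal to $\mathcal M$ at $\Pi w$, whereas $\nabla(G\circ\Pi)(w)$ is tangent there.

We make the following standing assumption.

**(A)** The rates $\gamma_t>0$ are deterministic, $\sum\gamma_t=\infty$, and $\gamma_t\log t\to0$. While $w_t\in\mathcal U_{a_0}$, the errors $\beta_t$ are bounded by a deterministic sequence tending to zero.

The last requirement holds if $\beta_t\le c\gamma_t$. It also holds for any deterministic $k_t\to\infty$, since the entries of $Q_w$ are bounded below on compact sets.

The algorithm starts at time $t_0$ from a point of $\mathcal U_{a_0/2}$. Let $\mathcal E$ be the event that it never leaves $\mathcal U_{a_0}$.

**Lemma 1.** *Assume (A). Then $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$, uniformly in the starting point. Almost surely on $\mathcal E$, $D(w_t)\to0$.*

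*Proof.* Write $D_t=D(w_t)$. While $w_t\in\mathcal U_{a_0}$, Taylor's formula, (3) and (4) give $|D_{t+1}-D_t|\le C\gamma_t$ and

$$\mathbb E_tD_{t+1}\le D_t-c\gamma_tD_t+C\gamma_t(\gamma_t+\beta_t^2). \tag{5}$$

Fix $0<a\le a_0$. For large $t$, the drift in (5) is at most $-ca\gamma_t/4$ whenever $a/2\le D_t<a_0$.

Put $\bar\gamma_s=\sup_{t\ge s}\gamma_t$. Recall that $e^y\le1+y+y^2$ for $|y|\le1$. For a small constant $c'$ and large $s$, it follows that $\exp(c'aD_t/\bar\gamma_s)$, $t\ge s$, is a supermartingale while $D_t$ remains in this range.

Consider a passage from below $a/2$ to at least $a$, whose last visit below $a/2$ is at time $s-1$. For large $s$ we have $D_s\le3a/4$. By the maximal inequality, such a passage has probability at most

$$\exp\left(-\frac{c'a^2}{4\bar\gamma_s}\right).$$

These bounds are summable because $\bar\gamma_s\log s\to0$. Taking $a=a_0$ proves the first claim.

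For each $a$, the Borel–Cantelli lemma allows only finitely many such passages on $\mathcal E$. The negative drift and $\sum\gamma_t=\infty$ prevent $D_t$ from remaining in $[a/2,a_0)$ forever. Hence $D_t<a$ eventually. □

### 3.2. Convergence of the Learned Distribution

Suppose the ridge is a circle with angular coordinate $\theta$, and put $\Theta=\theta\circ\Pi$. Call the ridge *driven* if, for one of its two orientations,

$$\nabla\Theta(w)\cdot b(w,k)\ge c\,\beta(w,k) \tag{6}$$

whenever $w$ is close enough to $\mathcal M$ and $\beta(w,k)$ is small enough.

**Theorem 2.** *Assume (A). The following hold almost surely on $\mathcal E$.*

1. *If $\sum\gamma_t(\gamma_t+\beta_t)<\infty$, then $w_t$ converges to a point of $\mathcal M$.*
2. *Suppose that $\beta_t\le c_0\gamma_t$ for a constant $c_0$, or that $\mathcal M$ is a driven circle. If $\sum\gamma_t(\gamma_t+\beta_t)=\infty$, then every point of $\mathcal M$ is a limit point of $w_t$. In particular, the visible law does not converge.*

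*Proof.* (1) We use the Robbins–Siegmund theorem [16]. If nonnegative adapted variables satisfy $\mathbb E_tX_{t+1}\le X_t+Y_t-Z_t$, then $\sum Z_t<\infty$ almost surely on $\{\sum Y_t<\infty\}$. Applied to (5), stopped on leaving $\mathcal U_{a_0}$, it gives $\sum\gamma_tD_t<\infty$.

By (3) and (4), the conditional mean of $\Pi w_{t+1}-\Pi w_t$ has norm at most $C\gamma_t(D_t+\beta_t+\gamma_t)$, which is summable. The remaining martingale has increments bounded by $C\gamma_t$, so it converges. Thus $\Pi w_t$ converges, and Lemma 1 finishes this part.

(2) Fix a small open ball $O\subset\mathcal M$. Choose a smooth $G$ on $\mathcal M$ with no critical point outside $O$. One obtains such a function by moving the finitely many critical points of a Morse function into $O$ with a diffeomorphism. For a driven circle, take $dG/d\theta=1$ outside $O$. Put

$$X=G\circ\Pi-MD,\qquad X_t=X(w_t),\qquad \mathcal R=\{w\in\mathcal U_a:\Pi w\notin O\}.$$

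Choose $M$ so large that the negative term of (5) absorbs the term $C_GD$ in (4). Then

$$\mathbb E_t(X_{t+1}-X_t)\ge\gamma_t\nabla(G\circ\Pi)\cdot b_t-C\gamma_t(\gamma_t+\beta_t^2).$$

Under either hypothesis, for small $a$, large $t$ and $w_t\in\mathcal R$, this yields

$$\mathbb E_t(X_{t+1}-X_t)\ge c\gamma_t\beta_t-C\gamma_t^2. \tag{7}$$

On $\mathcal M\setminus O$, the vector $\nabla X$ is tangent and nonzero. By the immersion property, $\nabla X\cdot\nabla\log p(x;w)$ is not identically zero. It has mean zero, so it is a nonconstant function of $x$. Given $x^{(0)}$, every value of $x^{(k_t)}$ has probability at least $c$. By compactness, after decreasing $a$, we have for large $t$ and $w_t\in\mathcal R$

$$\mathbb E_t(X_{t+1}-X_t)^2\ge c\gamma_t^2. \tag{8}$$

Now use $e^y\ge1+y+y^2/4$ for $|y|\le1$. For a large fixed $\Lambda$ and all large $t$, (7) and (8) give

$$\mathbb E_te^{\Lambda X_{t+1}}\ge e^{\Lambda X_t}+c\gamma_t(\gamma_t+\beta_t)\qquad\text{when }w_t\in\mathcal R.$$

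The function $e^{\Lambda X}$ is bounded on $\mathcal U_{2a_0}$. So the sum of $\gamma_t(\gamma_t+\beta_t)$, from any large time until the next visit outside $\mathcal R$, has finite expectation. If the full series diverges, then $w_t\notin\mathcal R$ infinitely often. Since $D_t\to0$, we get $\Pi w_t\in O$ infinitely often. Let $O$ range over a countable base. □

## 4. Convergence Conditions for RBMs with Ridges

We now show that ridges and driven circles occur in RBMs. The likelihood will be flat because the distribution changes only on states absent from the training set.

### 4.1. Two Building Blocks

**Block A** has one hidden unit $v\in\mathbb Z_5$ and five four-valued visible units. We label the values of $x_j$ by the complex numbers in $\{0\}\cup\mathcal A_j$, where

$$\mathcal A_1=\dots=\mathcal A_4=\kappa\{1,\omega,\omega^2\},\qquad \mathcal A_5=\sigma\{2,\,-1+2\sqrt3\,i,\,-1-2\sqrt3\,i\}.$$

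Here $\omega=e^{2\pi i/3}$, and $\kappa,\sigma\in(0,1/8)$ are rational. Each $\mathcal A_j$ consists of three noncollinear points of modulus less than $1/2$ and sum zero.

Fix a rational $\eta\in(0,1/2)$. Put $\pi(0)=1-\eta$, and $\pi(z)=\eta/3$ for $z\ne0$. For an angle $\theta$, let $\xi_v=e^{i(\theta+2\pi v/5)}$ and define

$$p_\theta(x,v)=\frac15\prod_{j=1}^5\pi(x_j)\,\ell(x_j,v),\qquad \ell(z,v)=1+\bar z\xi_v+z\bar\xi_v.$$

This is an RBM law. Under it, $v$ is uniform and $\mathbb P(x_j\ne0\mid v)=\eta$. The average of $\xi_v^n$ over $v$ vanishes unless $5$ divides $n$. Therefore

$$p_\theta(x)=\left[R(x)+2\operatorname{Re}\left(e^{5i\theta}\,\overline{x_1\cdots x_5}\right)\right]\prod_j\pi(x_j), \tag{9}$$

where $R(x)$ does not depend on $\theta$. The number $R(x)$ is real and lies in $\mathbb Q(\sqrt{-3})$, so it is rational.

Thus $p_\theta$ is rational and independent of $\theta$ on

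$$S_A=\{x:x_1\cdots x_5=0\}.$$

Since $x_1$ can be multiplied by $\omega$, (9) also shows that $\partial_\theta p_\theta$ is never the zero function.

**Block B** has one hidden unit $u\in\{2,-1\}$, with probabilities $1/3$ and $2/3$, so that $\mathbb Eu=0$. It has three binary visible units $y_1,y_2,y_3$, independent given $u$, with

$$\mathbb P(y_j=1\mid u=2)=\tfrac35,\qquad \mathbb P(y_j=1\mid u=-1)=\tfrac25.$$

Call this law $p_B$, and put $S_B=\{0,1\}^3$.

**Lemma 3.** *If a potential $L$ of block A has $\mathbb E[L\mid x]$ constant on $S_A$, then $L$ is a constant plus a multiple of $\partial_\theta\log p_\theta(x,v)$. If a potential $L$ of block B has $\mathbb E[L\mid y]$ constant, then $L$ is constant.*

*Proof.* Subtract a constant, so that the conditional expectation is zero.

For block A, write $L=\alpha(v)+\sum_jF_j(x_j,v)$ with $F_j(0,v)=0$. The functions $z^{[0]}=1$, $z^{[1]}=\bar z$ and $z^{[-1]}=z$ form a basis of the complex functions on $\mathcal A_j$. For $z\in\mathcal A_j$ we can therefore expand

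$$\ell(z,v)=\sum_{l=-1}^1z^{[l]}\xi_v^l,\qquad \ell(z,v)F_j(z,v)=\sum_{l=-1}^1z^{[l]}\xi_v^l\,d_{j,l}(v).$$

Take a proper subset $I\subset\{1,\dots,5\}$. Apply the hypothesis to the states whose nonzero coordinates are exactly $I$, and compare coefficients. With $\hat F(n)=\sum_ve^{2\pi inv/5}F(v)$, we obtain

$$\hat\alpha(n)+\sum_{j\in I}\hat d_{j,l_j}(n)=0\quad\text{whenever } l\in\{-1,0,1\}^I,\ \ \sum_{j\in I} l_j\equiv n\pmod5. \tag{10}$$

Fix $n\in\{-2,\dots,2\}$. Start from a word $l$ with $|n|$ letters, all equal to the sign of $n$. Its positions can avoid any two prescribed positions.

Adding the letter $l_j=0$ shows that $\hat d_{j,0}(n)=0$. Adding instead $l_j=1$ and $l_{j'}=-1$ gives a word of length at most four, and shows that

$$\hat d_{j,1}(n)+\hat d_{j',-1}(n)=0\qquad(j\ne j').$$

Hence $d_{j,l}=l\,d$ for a single function $d$ of $v$.

Equation (10) now says that $\hat\alpha(n)+n'\hat d(n)=0$ for all $n'\equiv n$ with $|n'|\le4$. For $n\ne0$ there are two such $n'$, so $\hat\alpha(n)=\hat d(n)=0$. For $n=0$ we get $\hat\alpha(0)=0$. Thus $\alpha=0$ and $d$ is constant, which gives $L=-id\,\partial_\theta\log p_\theta(x,v)$.

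For block B, let $\nu_u$ be the law of one visible unit given $u$, and let $u'$ be the other hidden value. The two laws form a basis of $\mathbb R^2$. Write $L=\sum_jF_j(y_j,u)$ and

$$F_j(\cdot,u)\nu_u=a_{ju}\nu_u+a'_{ju}\nu_{u'}.$$

Expand $\sum_up_B(y,u)L(y,u)=0$ in the product basis. Its eight coefficients are $p_B(u)a'_{ju}$ and $p_B(u)\sum_ja_{ju}$. They all vanish, so $L=0$. □

We next place independent blocks in one fully connected RBM. The weights between blocks are zero, but they are trained, so they must be included in the analysis.

**Lemma 4.** *Consider a product of blocks of types A and B, and let $S$ be the product of their sets $S_A$ and $S_B$. If $d\cdot\nabla\log p(x;w)=0$ on $S$, then $d$ is a linear combination of the directions that rotate the A-blocks.*

*Proof.* Let $x^i$, $h_i$ and $S_i$ refer to block $i$, and fix a base point $x_0^i\in S_i$. Let $\mathcal L_i$ be the space of sums of functions of single visible units of that block, vanishing at $x_0^i$. Let $\mathcal H_i$ be the space of functions $H(h_i)$ with $\mathbb E[H\mid x_0^i]=0$. The map

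$$\mathcal L_i\oplus\mathcal H_i\to\mathbb R^{S_i},\qquad (F,H)\mapsto F+\mathbb E[H\mid x^i], \tag{11}$$

is injective by Lemma 3. Indeed, $\partial_\theta\log p_\theta(x,v)$ is not of the form $F(x)+H(v)$. It vanishes for all $v$ at $x=0$, but depends on $v$ when exactly one coordinate of $x$ is nonzero.

Decompose

$$L_d=\sum_iL_i+\sum_{i\ne j}L_{ij},$$

where $L_i$ is a potential of block $i$ and $L_{ij}\in\mathcal L_i\otimes\mathcal H_j$. In (2), put all blocks except $i$ at their base points. Then $\mathbb E[L_i\mid x^i]$ is constant on $S_i$, and Lemma 3 describes $L_i$.

Next put all blocks except $i$ and $j$ at their base points. This gives $\mathbb E[L_{ij}+L_{ji}\mid x^i,x^j]=0$ on $S_i\times S_j$. The tensor product of two maps (11) is injective, and $L_{ij}$ and $L_{ji}$ lie in different direct summands of its domain. Hence both vanish. □

### 4.2. Ridges and the Learning Rate

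Let $\chi(z)=1$ for $z\neq0$, and let $\chi(0)=-\eta/(1-\eta)$. Define

$$g(x)=\prod_{\text{A-blocks}}\left(1-\prod_{j=1}^5\chi(x_j)\right).$$

This function is positive on $S$ and zero elsewhere.

**Lemma 5.** *Consider an RBM on the units of a collection of blocks. Let $\mathcal M$ be a manifold of parameters such that, for all $w^*\in\mathcal M$:*

1. *the restriction of $p(x;w^*)$ to $S$ does not depend on $w^*$;*
2. *$\mathbb P(x_j\ne0\mid h)=\eta$ for all $h$ and for the units $j=2,\dots,5$ of each A-block;*
3. *$d\cdot\nabla\log p(x;w^*)$ vanishes on $S$ only if $d$ is tangent to $\mathcal M$.*

*Then $q_0(x)=g(x)p(x;w^*)$ is a probability law independent of $w^*$. For this training law, $\nabla f=0$ on $\mathcal M$, and $\nabla^2f$ is positive definite on the normal spaces.*

*Proof.* For every $w$, the visible units are independent given $h$, so

$$\mathbb E_w[g\mid h]=\prod_{\text{A-blocks}}\left(1-\prod_{j=1}^5\mathbb E_w[\chi(x_j)\mid h]\right).$$

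At $w^*$, four factors of each inner product vanish. Hence

$$\mathbb E_w[g\mid h]=1+O(\|w-w^*\|^4). \tag{12}$$

In particular, $q_0$ has total mass one. Put $\Upsilon(r)=r-1-\log r$. Then

$$f(w)-f(w^*)=\sum_{x\in S}q_0(x)\,\Upsilon\!\left(\frac{p(x;w)}{p(x;w^*)}\right)-(\mathbb E_wg-1).$$

By (12), the gradient at $w^*$ is zero, and the Hessian in direction $d$ is

$$\sum_{x\in S}q_0(x)\left(d\cdot\nabla\log p(x;w^*)\right)^2.$$

Condition (3) completes the proof. □

**Theorem 6.** *For every $\varepsilon>0$, there are an RBM with softmax units and a finite training set having a ridge with the following property. Assume (A) and $\beta_t\le c_0\gamma_t$. Almost surely on $\mathcal E$:*

1. *if $\sum\gamma_t^2<\infty$, the weights converge;*
2. *if $\sum\gamma_t^2=\infty$, the likelihood converges, but the visible laws have two limit points at total variation distance at least $1-\varepsilon$.*

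*Proof.* Take $N$ independent A-blocks. Their angles parametrize an embedded torus, because in each block

$$\mathbb E[x_j\mid v]=\eta\kappa^2\xi_v\qquad(j\le4). \tag{13}$$

Lemmas 4 and 5 and formula (9) show that this torus is a ridge for $q_0$. The law $q_0$ is rational, so it is the empirical law of a finite training set.

By (9), $p_0\ne p_{\pi/5}$. The law of large numbers then shows that the total variation distance between $p_0^{\otimes N}$ and $p_{\pi/5}^{\otimes N}$ tends to one. Take $N$ large and apply Theorem 2. □

### 4.3. A Driven Circle

The ridge of a single A-block is not driven. With one hidden unit, stationarity in the hidden biases means that the first hidden sample already has the model law, so the bias vanishes on the ridge. To obtain (6), we couple block A to block B and perturb the training law.

Let $r(z)$ be the sign of $\operatorname{Im}z$, with $r(z)=0$ for real $z$. For a small rational $\mu>0$, define

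$$p^\mu_\theta(x,y,v,u)=p_\theta(x,v)\,p_B(y,u)\,\bigl(1+\mu\,r(x_1)u\bigr). \tag{14}$$

This has mass one because $\mathbb Eu=0$, and its logarithm is a potential. Let $w_\theta$ be its parameter. By (13) with $j=2$, the set $\mathcal M=\{w_\theta\}$ is an embedded circle.

Put $m(y)=\mathbb E_B[u\mid y]$. The visible law in (14) is $p_\theta(x)p_B(y)(1+\mu r(x_1)m(y))$. Its score along $\mathcal M$ is therefore

$$s_\theta(x)=\partial_\theta\log p_\theta(x).$$

With $z_0=\kappa\omega$, define two signed measures by

$$\Delta_A=\delta_{(0,z_0,z_0,0,0)}-\delta_{(0,z_0,0,0,0)}-\delta_{(0,0,z_0,0,0)}+\delta_{(0,0,0,0,0)},$$

$$\Delta_B=\delta_{110}-\delta_{100}-\delta_{010}+\delta_{000}.$$

Each annihilates every function of a single unit. For a small rational $\tau>0$, the training law will be

$$q=g\,p_\theta^\mu+\tau\,\Delta_A\otimes\Delta_B, \tag{15}$$

where $p^\mu_\theta$ denotes the visible law. The constants are chosen in the order $\sigma,\kappa,\eta,\mu,\tau$.

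For a real function $\psi$ of $v$, define two linear functionals, with expectations taken in block A alone:

$$J_\theta(\psi)=\eta^{-5}\,\mathbb E[s_\theta(x)\psi(v)],\qquad K_\theta(\psi)=\sum_x\Delta_A(x)\,\mathbb E[\psi\mid x].$$

The posterior of $v$ does not depend on $\eta$. By (9), neither functional depends on $\eta$. Put $\psi_\theta(v)=\operatorname{Im}\xi_v$.

**Lemma 7.** *The constants $\sigma$ and $\kappa$ can be chosen so that $J_\theta(\psi_\theta)\ne0$ and $K_\theta(\psi_\theta)\ne0$ for all $\theta$.*

*Proof.* At the four points of $\Delta_A$, the posterior mean of $\xi_v$ equals $2z_0/(1+2\kappa^2)$, $z_0$, $z_0$ and $0$. Hence

$$K_\theta(\psi_\theta)=-\frac{4\kappa^2\operatorname{Im}z_0}{1+2\kappa^2}\ne0.$$

Let $\langle\cdot\rangle$ denote the uniform average over $\mathcal A_1\times\dots\times\mathcal A_5$. By (9),

$$J_\theta(\psi)=-10\operatorname{Im}\left(e^{5i\theta}\left\langle\bar x_1\cdots\bar x_5\,\mathbb E[\psi\mid x]\right\rangle\right).$$

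Write $z=x_5$, and expand $\mathbb E[\psi\mid x]$ as a power series in $x_j,\bar x_j$ for $j\le4$. The average $\langle\bar x_j\,x_j^n\bar x_j^{n'}\rangle$ is zero unless $n-n'\equiv1\pmod3$. Its lowest nonzero order occurs only at $(n,n')=(1,0)$. Thus, uniformly in $\theta$,

$$J_\theta(\psi)=-10\kappa^8\operatorname{Im}\left(e^{5i\theta}\langle\bar z\,C_\psi(z)\rangle\right)+O(\kappa^9), \tag{16}$$

where $C_\psi(z)$ is the coefficient of $x_1x_2x_3x_4$.

To find this coefficient, set $\bar x_1=\dots=\bar x_4=0$ formally. Let $e_n$ be the elementary symmetric polynomials in $x_1,\dots,x_4$, and let $\zeta=e^{-5i\theta}$. The posterior means of $\xi_v$ and $\bar\xi_v$ become

$$\frac{z+e_1+\bar ze_2}{1+\bar ze_1+z\zeta e_4}\qquad\text{and}\qquad\frac{\bar z+z\zeta e_3+\zeta e_4}{1+\bar ze_1+z\zeta e_4}.$$

Modulo the squares $x_j^2$, the reciprocal of the denominator is $\sum_{n=0}^4n!(-\bar z)^ne_n-z\zeta e_4$, and $e_ne_{4-n}=\binom4ne_4$. Therefore

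$$C_\xi=24z\bar z^4-12\bar z^3-\zeta z^2,\qquad C_{\bar\xi}=24\bar z^5+\zeta(1-5|z|^2).$$

On $\mathcal A_5$ we have $\langle z\rangle=0$ and $\langle|z|^2z\rangle=-6\sigma^3$. Substituting $\psi_\theta=(\xi-\bar\xi)/(2i)$ in (16) gives

$$J_\theta(\psi_\theta)=\kappa^8\left(-120\sigma^3+O(\sigma^4)\right)+O(\kappa^9),$$

uniformly in $\theta$. Choose $\sigma$ small, and then $\kappa$ small. □

Let $T\phi=\mathbb E\bigl[\mathbb E[\phi\mid x,y]\mid v,u\bigr]$ be the Gibbs operator on hidden states. It is self-adjoint under the hidden law, with spectrum in $[0,1]$. The next lemma shows that its slowest mode is both excited by the data and correlated with motion along the circle.

**Lemma 8.** *The constants $\eta,\mu,\tau$ can be chosen so that (15) is a rational probability law and $\mathcal M$ is a ridge for it. Moreover, at every $w_\theta$, the second largest eigenvalue of $T$ is positive and simple, and its eigenfunction $\phi$ satisfies*

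$$\mathbb E[\phi\,s_\theta]\ne0,\qquad \sum_{x,y}q(x,y)\,\mathbb E[\phi\mid x,y]\ne0. \tag{17}$$

*Proof.* *Step 1: block B.* When $y$ contains $0,1,2,3$ ones, the posterior probability of $u=2$ is respectively

$$\tfrac4{31},\qquad\tfrac14,\qquad\tfrac37,\qquad\tfrac{27}{43}.$$

Since $m=3\,\mathbb P(u=2\mid y)-1$, we have $m<1$ everywhere and $\sum_y\Delta_B(y)m(y)=75/434$. Also

$$\mathbb E[m\mid u]=\lambda_0u,\qquad \lambda_0=\tfrac12\mathbb Em^2\in(0,1).$$

The posterior variance of $u$ is $V=2+m-m^2$. Write $\mathbb E[V\mid u]=V_0+V_1u$. Then $V_0>0$, and

$$2V_1=\mathbb E[uV]=\mathbb E[m^2(1-m)]>0.$$

*Step 2: choice of $\eta$.* Let $T_A$ be the hidden Gibbs operator of block A, restricted to functions of mean zero. Given $v$, the state $x=0$ has probability at least $1-5\eta$, and its posterior is uniform. Hence $\|T_A\|\le5\eta$ in the supremum norm. Define

$$\psi^{(0)}=(\lambda_0-T_A)^{-1}\psi_\theta,\qquad \psi^{(1)}=(\lambda_0-\lambda_0T_A)^{-1}\psi_\theta.$$

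Both equal $\psi_\theta/\lambda_0+O(\eta)$. By Lemma 7 and compactness, we can fix $\eta<\lambda_0/10$ so that $J_\theta(\psi^{(0)})$ and $K_\theta(\psi^{(1)})$ are bounded away from zero.

*Step 3: the eigenfunction.* At $\mu=0$, the operator $T$ is the tensor product of the operators of the two blocks. Its second eigenvalue is $\lambda_0$, with eigenfunction $u$. This eigenvalue is simple and uniformly separated from the others, and these properties persist for small $\mu$.

Under (14),

$$\mathbb E[u\mid x,y]=m(y)+\mu\,r(x_1)V(y)+O(\mu^2).$$

Given $(v,u)$, the vector $y$ is independent of $x$ and still has law $p_B(\cdot\mid u)$. By (13), $\mathbb E[r(x_1)\mid v,u]=c_1\psi_\theta(v)+O(\mu)$, where $c_1=2\eta\kappa/\sqrt3$. Consequently

$$Tu=\lambda_0u+\mu c_1\psi_\theta\,(V_0+V_1u)+O(\mu^2).$$

It follows that $T-\lambda_0$ maps $u+\mu c_1(V_0\psi^{(0)}+V_1u\psi^{(1)})$ to a function of size $O(\mu^2)$. Projecting onto the isolated eigenspace gives, uniformly in $\theta$,

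$$\phi=u+\mu c_1\left(V_0\psi^{(0)}+V_1u\,\psi^{(1)}\right)+O(\mu^2). \tag{18}$$

*Step 4: proof of (17).* In block A, $\mathbb E[r(x_1)s_\theta]=\partial_\theta\mathbb E[r(x_1)]=0$. Hence $\mathbb E[us_\theta]=0$ exactly under (14). From (18),

$$\mathbb E[\phi s_\theta]=\mu c_1V_0\eta^5J_\theta(\psi^{(0)})+O(\mu^2).$$

For the second quantity, the first term of (15) contributes $\mathbb E[g\phi]=\mathbb E\phi=0$, because $\mathbb E[g\mid v,u]=1$. On the support of $\Delta_A$ we have $x_1=0$, so the posterior there is $p_\theta(v\mid x)p_B(u\mid y)$. The measure $\Delta_A\otimes\Delta_B$ annihilates functions of $x$ alone and functions of $y$ alone. The second quantity in (17) is therefore

$$\tau\left(\tfrac{75}{434}\,\mu c_1V_1K_\theta(\psi^{(1)})+O(\mu^2)\right).$$

Both quantities are nonzero for small $\mu>0$ and every $\tau>0$.

*Step 5: the ridge.* Conditions (1) and (2) of Lemma 5 hold for (14). At $\mu=0$, Lemma 4 says that the linear map in condition (3) has a one-dimensional kernel. By compactness, the kernel has dimension at most one for all $\theta$ when $\mu$ is small. It contains $\partial_\theta w_\theta$, so condition (3) holds. Fix such a $\mu$. Since $s_\theta\not\equiv0$, the circle is a ridge when $\tau=0$.

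The second term of (15) contributes nothing to $\nabla f$ on $\mathcal M$. To check this, use (2) and the product form of the posterior. For fixed $x$, a term of a potential involving $v$ has a conditional mean that depends on at most one $y_j$, so $\Delta_B$ annihilates it. For fixed $y$, a term involving $u$ is annihilated by $\Delta_A$ in the same way.

Thus $\mathcal M$ remains critical. For small rational $\tau$, the Hessian remains positive definite on the normal spaces. The perturbation has total mass zero and is supported where $gp_\theta^\mu>0$, so $q$ is a rational probability law. □

### 4.4. The Exact Condition and the Number of Gibbs Steps

Let $\lambda(w)$ denote the second largest eigenvalue of $Q_w$.

**Theorem 9.** *There are an RBM with eight visible and two hidden softmax units, each taking at most five values, and a finite training set, whose likelihood has a circular ridge with the following properties.*

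1. *Near the ridge, $\lambda(w)$ is bounded away from $0$ and $1$, and $\beta(w,k)\asymp\lambda(w)^k$ for all $k\ge1$.*
2. *Under (A), $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$, and the likelihood converges almost surely on $\mathcal E$.*
3. *Under (A), almost surely on $\mathcal E$, the learned distribution converges if and only if*

$$\sum_t\gamma_t^2<\infty\qquad\text{and}\qquad\sum_t\gamma_t\beta_t<\infty. \tag{19}$$

*In part (3), the weights converge when (19) holds. When it fails, every point of the circle is a limit point of the weights.*

*Proof.* Take the machine of Lemma 8, and write $x$ again for the whole visible state.

The operators $Q_w$ and $T$ are the two compositions of a conditional expectation and its adjoint. They have the same nonzero eigenvalues, and $\mathbb E[\phi\mid x]$ is the eigenfunction of $Q_w$ corresponding to $\phi$. Let $\varphi_w$ be this function normalized in $L^2(p(\cdot\,;w))$. On a small neighborhood of $\mathcal M$, the eigenvalue $\lambda(w)$ stays simple and away from $0$ and $1$. For some $\vartheta<1$, the spectral theorem gives

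$$\frac{Q_w^k(x,x')}{p(x';w)}=1+\lambda(w)^k\left(\varphi_w(x)\varphi_w(x')+O(\vartheta^k)\right). \tag{20}$$

Hence $\beta(w,k)\le C\lambda(w)^k$. Conversely, testing $qQ_w^k-p(\cdot\,;w)$ against $\varphi_w$ gives

$$\lambda(w)^k\,|\mathbb E_q\varphi_w|\le\beta(w,k)\,\|\varphi_w\|_\infty.$$

By (17), $|\mathbb E_q\varphi_w|$ is bounded below near $\mathcal M$. This proves (1).

Substituting (20) in the definition of the bias, we obtain

$$\nabla\Theta\cdot b(w,k)=-\lambda(w)^k\left(\Gamma(w)+O(\vartheta^k)\right),$$

$$\Gamma(w)=\mathbb E_q[\varphi_w]\;\mathbb E_w\!\left[\varphi_w\,\nabla\Theta\cdot\nabla\log p(x;w)\right].$$

The function $\Gamma$ does not depend on the sign chosen for $\varphi_w$, and it is continuous. On $\mathcal M$ we have $\nabla\Theta\cdot\nabla\log p=s_\theta/\|\partial_\theta w_\theta\|^2$. So (17) shows that $\Gamma$ has no zero on the circle. It therefore has constant sign and is bounded away from zero nearby.

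By (1), small $\beta(w,k)$ forces large $k$. Hence (6) holds for one orientation, and the circle is driven. Lemma 1 and Theorem 2 give the remaining claims. □

The conditions (1) imply (19). We now show that no larger tolerance, expressed as a function of the learning rate, can replace $c\gamma_t$.

**Corollary 10.** *Let $\rho(\gamma)>0$ satisfy $\rho(\gamma)\to0$ and $\limsup\rho(\gamma)/\gamma=\infty$ as $\gamma\to0$. There is a nonincreasing sequence with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$ for which the following holds on the machine of Theorem 9. If $k_t$ is the smallest chain length with $\beta_t\le\rho(\gamma_t)$, then (A) holds, and the learned distribution fails to converge almost surely on $\mathcal E$.*

*Proof.* Choose decreasing numbers $a_n\le2^{-n}$ with $\rho(a_n)\ge2^na_n$. Use the rate $a_n$ for $\lceil2^{-n}a_n^{-2}\rceil$ consecutive updates. Then $\sum\gamma_t^2<\infty$, while each group of updates contributes at least one to both $\sum\gamma_t$ and $\sum\gamma_t\rho(\gamma_t)$.

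Monotonicity and square summability give $\gamma_t=O(t^{-1/2})$, so (A) holds. By Theorem 9(1) and the minimality of $k_t$, we have $\beta_t\ge c\rho(\gamma_t)$ for large $t$. Thus (19) fails. □

For a particular learning rate, (19) gives the exact amount by which the chains can be shortened.

**Corollary 11.** *On the machine of Theorem 9, each of the following holds almost surely on $\mathcal E$, where $H>0$ is a constant.*

1. *Let $\gamma_t=t^{-a}$ with $0<a<1$, and let $k_t=\lceil H\log t/\log(1/\lambda(w_t))\rceil$. The learned distribution converges if and only if $a>1/2$ and $H>1-a$.*
2. *Let $\gamma_t=1/t$, and let $k_t=\lceil H\log\log t/\log(1/\lambda(w_t))\rceil$. The learned distribution converges if and only if $H>1$.*
3. *Let $\gamma_t=1/t$, and let $k_t\to\infty$ be deterministic with $k_t=o(\log\log t)$. The learned distribution does not converge.*

*Proof.* In the three cases, Theorem 9(1) gives respectively $\beta_t\asymp t^{-H}$, $\beta_t\asymp(\log t)^{-H}$, and $\beta_t\ge1/\log t$ for large $t$. Assumption (A) holds in each case. Apply (19). □

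## 5. Conclusions

Under CD, the likelihood can converge and the sampling error can vanish while the learned distribution keeps moving forever. Near the ridge of Theorem 9, and under (A), this happens exactly when $\sum\gamma_t(\gamma_t+\beta_t)$ diverges. Square summability and the tolerance $c\gamma_t$ of Ma and Wang are therefore both best possible as general conditions for the learned distribution to converge near a ridge.

Our ridges consist of local maximizers for specially designed training sets, and we make no claim about global maximizers or typical data. The motion caused by the bias is small in total variation, whereas Theorem 6 makes the motion caused by the noise nearly maximal. The construction uses units with more than two values. We do not know whether an RBM with only binary units can have a ridge.
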